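# Simpler proofs of the approximation results for the Knapsack Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy and Scatamacchia showed that, unless $\mathcal P=\mathcal{NP}$, the 0–1 Knapsack Problem with Setups (KPS) cannot be approximated within any fixed ratio in polynomial time. They also identified one special case which stays hard and three which admit a fully polynomial time approximation scheme (FPTAS). We give a simpler proof of this classification. The general hardness result follows by reading the threshold of a knapsack decision problem as a setup cost. The three positive results follow from a single condition on set inclusion, which is checked in a line or two for each case. The resulting scheme calls no other approximation algorithm and also handles instances which mix families from the three cases.

**Keywords:** 0–1 Knapsack Problem with Setups, Inapproximability, Approximation Scheme

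## 1 Introduction

In the 0–1 Knapsack Problem with Setups (KPS), the items of a standard Knapsack Problem (KP) are partitioned into families. Family $i$ has $n_i$ items with profits $p_{ij}$ and weights $w_{ij}$. Before any of them can be packed, a setup cost $f_i$ must be paid and $d_i$ units of the capacity $b$ must be given up.

The problem goes back to [1]. Its approximability was studied by Pferschy and Scatamacchia [9]. Their Theorems 1–5, numbered as in the preprint, give the following classification. Here $k$ and $C$ are constants, and the negative entries assume $\mathcal P\ne\mathcal{NP}$.

| | Condition on every family | Result | In [9] | Here |
|---|---|---|---|---|
| General | none | no fixed ratio | Thm. 1 | Thm. 1 |
| Case 1 | $d_i+\sum_j w_{ij}\le b$ | FPTAS | Thm. 2 | Thm. 3 |
| Case 2 | $f_i<\max_j p_{ij}$ | no fixed ratio | Thm. 3 | Thm. 2 |
| Case 3 | $f_i\le k\min_j p_{ij}$ | FPTAS | Thm. 4 | Thm. 3 |
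| Case 4 | $n_i\le C$ | FPTAS | Thm. 5 | Thm. 3 |

In [9], the negative results are obtained from Subset Sum, and each positive result has its own argument. Case 1 scales the data by the best value of a complete family. Case 3 runs a $\frac{k+1}{k+2}$-approximation algorithm for KP on each family, estimates how much of this guarantee survives the setup cost, and derives two-sided bounds on the optimum before scaling. Case 4 invokes an FPTAS for the Multiple Choice Knapsack Problem (MCKP). The recent overview in [2] still refers to [9] for these results, and we know of no other proofs.

Our contribution has two parts. First, we shorten the general hardness proof to a reduction which leaves all numbers unchanged. The gain here is modest: the original proof is already short, and the idea of separating a zero optimum from a positive one belongs to [9]. For Case 2 we keep the construction of [9], with a small change which makes profits equal to weights.

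The main simplification is on the positive side, where one argument replaces three. We describe the items packed from a family by their difference from a feasible *base set* which already pays for the setup. Every profit in this description is at most the optimum in absolute value, so ordinary rounding applies. The tools are classical. Profit scaling is due to Ibarra and Kim [5] (see also [7], and [4] for constrained paths), and working with changes to a reference solution is familiar from core algorithms such as [10]. What we add is the choice of base sets and the inclusion condition common to the three cases.

Section 2 fixes the notation, and Section 3 contains the dynamic program. The classification is proved in Section 4, whose last subsection also recovers the running times stated in [9]. Section 5 concludes.

## 2 Notation and problem formulation

There are $N$ nonempty families $F_1,\dots,F_N$ with $n$ items in total. All data are non-negative integers. As in [9], items with $d_i+w_{ij}>b$ are deleted beforehand. Activating family $i$ and packing $S\subseteq F_i$ has *value* and *size*

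$$v_i(S)=\sum_{j\in S}p_{ij}-f_i,\qquad c_i(S)=\sum_{j\in S}w_{ij}+d_i .$$

A solution activates some families and chooses one set in each of them. It is feasible if the total size is at most $b$. We write $z^*\ge 0$ for the largest total value of a feasible solution.

A $\rho$-approximation algorithm returns a feasible solution of value at least $\rho z^*$. An FPTAS achieves $\rho=1-\varepsilon$ for any given $\varepsilon\in(0,1)$, in time polynomial in the input length and $1/\varepsilon$. Running times count arithmetic operations on numbers of polynomial length.

## 3 Dynamic programming with rounded profits

We state the standard knapsack FPTAS in terms of paths. Consider a directed acyclic graph with source $s$ and sink $t$, where parallel arcs are allowed. Each arc $e$ has a label $(\pi_e,\omega_e)$, consisting of an integer profit and an integer weight of either sign. An $s$–$t$ path is *feasible* if its weight is at most $b$.

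The graph *represents* a KPS instance if every feasible path encodes a feasible solution whose value is the profit of the path, and some feasible path has profit $z^*$.

**Lemma 1.** *Suppose we are given $\gamma\ge1$ and a graph with $m$ arcs which represents the instance. If every path has at most $\ell$ arcs and $|\pi_e|\le\gamma z^*$ for all $e$, then a feasible path of profit at least $(1-\varepsilon)z^*$ can be found in time $O(\gamma m\ell^2/\varepsilon)$.*

*Proof.* Let $P=\max_e|\pi_e|$. If $P=0$, a lightest $s$–$t$ path is optimal. Otherwise put $K=\varepsilon P/(\gamma\ell)$ and give arc $e$ the rounded profit $q_e=\lfloor\pi_e/K\rfloor$. The rounded profit of any path is an integer of absolute value $O(\gamma\ell^2/\varepsilon)$.

Let $r(u,q)$ be the least weight of a path from $s$ to $u$ with rounded profit exactly $q$. Start from $r(s,0)=0$ and $r(s,q)=\infty$ for $q\neq0$, and evaluate

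$$r(u,q)=\min_{e=(u',u)}\{\,r(u',q-q_e)+\omega_e\,\}$$

in topological order. This takes the stated time. Return a path attaining $r(t,q)$ for the largest $q$ with $r(t,q)\le b$. Rounding loses less than $K$ on each arc of an optimal path, so the returned path has profit at least

$$Kq\ \ge\ z^*-\ell K\ \ge\ (1-\varepsilon)z^* . \qquad\square$$

## 4 Approximation results

### 4.1 Negative approximation result

The decision version of KP asks for a set of items with weight at most $b$ and profit greater than a given integer $T\ge0$. It is NP-complete [3], since Subset Sum is the special case with profits equal to weights and $T=b-1$.

**Theorem 1.** *Unless $\mathcal P=\mathcal{NP}$, KPS has no polynomial time $\rho$-approximation algorithm for any fixed $\rho\in(0,1]$, even with a single family.*

*Proof.* Regard the items of the decision problem as one family with $f_1=T$ and $d_1=0$. The feasible solutions of positive value are exactly the sets asked for. A $\rho$-approximation algorithm returns such a solution whenever one exists, and so decides the problem. $\square$

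It is remarked in [9] that hardness persists if $p_{1j}=w_{1j}$ for all $j$ and $f_1=d_1$. The next theorem includes this remark.

### 4.2 Case 2, setup cost below the largest profit

**Theorem 2.** *Theorem 1 remains true for single-family instances with $f_1<\max_jp_{1j}$, even if in addition $f_1=d_1$ and $p_{1j}=w_{1j}$ for all $j$.*

*Proof.* Take a Subset Sum instance with target $W$ and positive integers $a_j\le W$, and fix an integer $M>1/\rho$. Put $f_1=d_1=M(W-1)$ and $b=d_1+MW$. For each $j$ create an item with profit and weight $Ma_j$. Add one extra item with profit and weight $f_1+1$.

The extra item leaves residual capacity $M-1$, so it can only be packed alone, which gives value 1. A set of the other items with $\sum a_j=A$ fits exactly if $A\le W$, and has value $M(A-W+1)$. This equals $M$ for $A=W$ and is at most 0 for $A<W$. Since $\rho M>1$, a $\rho$-approximate solution has value greater than 1 exactly if the target $W$ can be reached. $\square$

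### 4.3 A sufficient condition for an FPTAS

Call $S\subseteq F_i$ *good* if $c_i(S)\le b$ and $v_i(S)\ge0$. We use three facts.

* **(a)** An optimal solution uses only good sets, since a family of negative value could be dropped.
* **(b)** A good set has value in $[0,z^*]$, since it is a feasible solution by itself.
* **(c)** If $A\subseteq S\subseteq A'$ with $A$ and $A'$ good, then $S$ is good, since $v_i$ and $c_i$ are monotone.

A *list of base sets* for family $i$ is a list $\mathcal B_i$ of good sets such that **every good set of the family contains, or is contained in, a member of $\mathcal B_i$**.

**Proposition 1.** *Given a list of base sets for every family, a $(1-\varepsilon)$-approximate solution can be found in time $O(mn^2/\varepsilon)$, where $m=N+\sum_i n_i|\mathcal B_i|$.*

*Proof.* Take vertices $s=u_0,u_1,\dots,u_N=t$. Join $u_{i-1}$ to $u_i$ by an arc labelled $(0,0)$, which leaves family $i$ inactive, and by a separate *route* for each $B\in\mathcal B_i$.

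The route begins with an arc labelled $(v_i(B),c_i(B))$, which activates the family and packs $B$. It continues with one *switch* for each item $j\in F_i$ such that the symmetric difference $B\triangle\{j\}$ is good. A switch consists of two parallel arcs. One is labelled $(0,0)$ and changes nothing. The other adds $j$ if $j\notin B$, with label $(p_{ij},w_{ij})$, and removes $j$ if $j\in B$, with label $(-p_{ij},-w_{ij})$.

Every $s$–$t$ path thus encodes a solution whose value and size are the profit and weight of the path. There are $O(m)$ arcs, and a path uses at most $N+n\le2n$ of them.

Let $S\subseteq F_i$ be a set used by an optimal solution. By (a), it contains or is contained in some $B\in\mathcal B_i$. For each $j\in S\triangle B$, the set $B\triangle\{j\}$ lies between $B$ and $S$, so it is good by (c). Hence the route of $B$ has all the switches needed to produce $S$, and the graph represents the instance.

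Each arc profit is zero, the value of a good set, or a difference $v_i(B\triangle\{j\})-v_i(B)$ of two such values. By (b), its absolute value is at most $z^*$. Lemma 1 applies with $\gamma=1$. $\square$

### 4.4 Cases 1, 3 and 4

Increasing $k$ or $C$ only weakens the hypotheses, so we may take both to be the same positive integer.

**Theorem 3.** *Let $k$ be a fixed positive integer. KPS admits an FPTAS on the instances in which every family $i$ satisfies at least one of the conditions*

$$d_i+\sum_jw_{ij}\le b\ \ \text{(Case 1)},\qquad f_i\le k\min_jp_{ij}\ \ \text{(Case 3)},\qquad n_i\le k\ \ \text{(Case 4)}.$$

*Proof.* Let $\mathcal B_i$ consist of the good sets with at most $k$ items, together with $F_i$ if it is good. These lists can be computed in polynomial time. Let $S\subseteq F_i$ be good. If $|S|\le k$, then $S\in\mathcal B_i$, which settles Case 4. Now let $|S|>k$.

* In Case 1, the set $F_i\supseteq S$ fits and $v_i(F_i)\ge v_i(S)\ge0$, so $F_i\in\mathcal B_i$.
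* In Case 3, any $B\subseteq S$ with $k$ items fits and $v_i(B)\ge k\min_jp_{ij}-f_i\ge0$, so $B\in\mathcal B_i$.

Thus $\mathcal B_i$ is a list of base sets, and Proposition 1 gives an FPTAS with running time $O(n^{k+3}/\varepsilon)$. $\square$

This completes the proof of the classification.

*Remark.* Base sets also close a gap in the running time analysis of Cases 1 and 3 in the preprint of [9]; we have not compared the journal version. The table used there extends down to the scaled profit $-\max_i\lceil f_i/K\rceil$, but only its upper end is estimated. A single item with profit $f_1+1$ belongs to both cases and leads there to $K=\varepsilon/2$. The table then has at least $2f_1/\varepsilon$ entries, which is exponential in the input length. In Proposition 1, the setup cost is offset by the profits of the base set before anything is rounded.

### 4.5 Running times

The theorems of [9] specify no running times, but the accompanying arguments state the bounds $O(n^3/\varepsilon)$, $O(n^3/\varepsilon+n^k)$ and $O(2^CN^2/\varepsilon)$ for Cases 1, 3 and 4. For completeness we recover them when all families belong to the same case. Theorems 1–3 do not depend on this subsection.

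In Case 1 it suffices to take $\mathcal B_i=\{F_i\}$ if $F_i$ is good, and the empty list otherwise. Proposition 1 then gives $O(n^3/\varepsilon)$.

In Case 4 every good set is a base set, so the switches can be omitted and Lemma 1 gives $O(2^CN^3/\varepsilon)$. The graph is now an MCKP instance with $N$ classes and $O(2^CN)$ items. One can save a factor $N$, exactly as in [9], by using the FPTAS for MCKP, which takes time $O(n'N/\varepsilon)$ for $n'$ items in $N$ classes [6, ch. 11].

Case 3 needs a smaller graph.

**Proposition 2.** *Let $k$ be a fixed positive integer. If $f_i\le k\min_jp_{ij}$ for all $i$, then KPS has an FPTAS with running time $O(n^3/\varepsilon+n^k)$.*

*Proof.* Keep the vertices $u_i$ and the arcs which leave a family inactive. By the proof of Theorem 3, every good set contains a good set with at most $k$ items.

Call a family *nested* if it has good sets $S\subsetneq S'$. Equivalently, some good set $B\ne F_i$ with at most $k$ items still fits after the lightest item of $F_i\setminus B$ is added. That item can be found among the $k+1$ lightest of the family, so all families can be tested in total time $O(n^k)$.

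In a nested family, an item of $S'\setminus S$ has profit at most $z^*$ by (b), and hence $f_i\le kz^*$. Every item fits alone, so $p_{ij}\le z^*+f_i\le(k+1)z^*$ for all $j$. We give the family a single route, consisting of an arc labelled $(-f_i,d_i)$ and a switch for adding each item.

In any other family, all good sets have at most $k$ items. Two distinct good sets satisfy

$$c_i(S)+c_i(S')>b, \tag{1}$$

since otherwise their union would be good and would properly contain one of them. So at most one good set has size at most $b/2$. If it exists, it receives an arc from $u_{i-1}$ to $u_i$, labelled with its value and size. Call the remaining good sets of such a family *heavy*.

A feasible solution uses at most one heavy set in total. We therefore join a new source $s$ to $u_0$ by an arc labelled $(0,0)$ and by one arc for each heavy set, labelled with its value and size. Every family contributes non-negative weight, so by (1) no feasible path takes two sets from the same family. Together with (a), this shows that the graph represents the instance.

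Apply Lemma 1 with $\gamma=k+1$ and $\ell=2n+1$. The $O(n^k)$ arcs leaving $s$ need to be processed only once each, because $r(s,0)$ is the only finite entry at $s$. The other $O(n)$ arcs take time $O(n^2/\varepsilon)$ each. $\square$

## 5 Conclusions

Both sides of the classification depend on the sets of items which fit into the knapsack and pay for their setup. In general it is NP-hard to find one of positive value, which excludes every fixed ratio unless $\mathcal P=\mathcal{NP}$. In Cases 1, 3 and 4, each such set is comparable under inclusion with a member of a short explicit list, and ordinary rounding then yields an FPTAS. Proposition 1 applies to any further class of instances for which lists of base sets can be computed in polynomial time.
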